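\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\fS}{\mathcal S}
\newcommand{\fA}{\mathcal A}
\newcommand{\fB}{\mathcal B}
\newcommand{\fD}{\mathcal D}
\newcommand{\fO}{\mathcal O}
\newcommand{\fT}{\mathcal T}
\newcommand{\fU}{\mathcal U}
\newcommand{\fW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\adv}{\mathrm{Adv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\on}{\texttt{on}}
\newcommand{\off}{\texttt{off}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\title{When Softmax Off-Policy Actor Critic Can Ignore\\ State Distribution Mismatch under Function Approximation}
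\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which state features allow the two-timescale softmax off-policy actor critic to omit the density ratio between the state distributions of the target and behavior policies. The algorithm is globally optimal for all MDPs and behavior policies if and only if the features of distinct states are nonzero and orthogonal, that is, if and only if the actor is tabular. One arbitrarily small correlation between two states destroys the guarantee, even if the actor can represent every policy and the critic is exact. For almost every such expressive actor, including a table with one shared bias vector, failure already occurs under a fixed behavior policy. We then show that a target network slower than the actor restores global optimality. For any smooth actor and a linear critic, a single-loop algorithm without density ratios or Fisher information converges at the rate $\tilde\fO(T^{-1/8})$ up to approximation errors, with no explicit dependence on the number of states.
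\end{abstract}

\section{Introduction}

Off-policy actor critic methods improve a target policy using data from a different behavior policy. The policy gradient weights each state by how often the target policy visits it, so an unbiased off-policy update needs the ratio of two state distributions. This density ratio is hard to estimate, and widely used algorithms leave it out \citep{lillicrap,espeholt,haarnoja}. Their update is in general not a gradient.

In the tabular setting the omission is harmless. \citet{laroche} prove global optimality for exact updates. \citet{zhang22} treat stochastic updates with a learned critic and a decaying KL regularizer. They offer their result as a partial explanation of large scale practice and leave function approximation open. The standard examples in which the omission hurts use actors that cannot tell some states apart \citep{imani,liu19,nota}. It is therefore natural to conjecture that the tabular guarantee comes from expressiveness, and that it extends to actors that can represent every policy.

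In this work, we show that this conjecture fails for \emph{every} non-tabular choice of state features, and we give a different justification that does survive function approximation.
\begin{enumerate}
\item The algorithm of \citet{zhang22}, run with state features under their assumptions on the behavior policy, is globally optimal exactly when the features are nonzero and pairwise orthogonal (Theorem~\ref{thm iff}).
\item Failure does not need a behavior policy that reacts to the actor. For linearly independent features of equal norm, it is enough that one state is correlated with seven others. The behavior policy can then be fixed, and even uniform when there are many actions (Theorem~\ref{thm fixed}).
\item If the actor follows a target network that moves more slowly than the actor, global optimality holds for nonlinear actors and linear critics, up to approximation errors (Theorem~\ref{thm target}).
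\end{enumerate}
Beyond the tabular setting, the order of the timescales thus determines whether the density ratio can be dropped.

The negative results rest on bounded oscillations of the mean update that persist under all small perturbations (Section~\ref{sec sa}). Sampling noise, critic error and vanishing regularization cannot remove them (Section~\ref{sec fast}). The positive result rests on a gradient domination inequality that needs no lower bound on the Fisher information (Section~\ref{sec slow}).

\section{Background}

We consider a finite MDP with states $\fS$, actions $\fA$, rewards $|r(s,a)|\le r_{max}$, transition kernel $p$, discount factor $\gamma<1$ and initial distribution $p_0$. We write $v_\pi$ and $q_\pi$ for the value functions, $\adv_\pi=q_\pi-v_\pi$ and $J(\pi)=\sum_sp_0(s)v_\pi(s)$. An optimal policy is denoted by $\pi_*$, the uniform distribution on $\fA$ by $\fU$, and the invariant state distribution of a policy $\mu$ by $d_\mu$. The vectors $e_a$ form the standard basis, and $\odot$ is the entrywise product.

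The actor is $\pi_\theta(a|s)\propto\exp z_\theta(s,a)$. Until Section~\ref{sec slow}, the logits are linear in state features $\phi(s)$:
\[
z_\theta(s,\cdot)=\theta^\top\phi(s),\qquad K(s,s')\doteq\ip{\phi(s)}{\phi(s')}.
\]
Here $\theta$ is a matrix with one column per action. This covers the last layer of a network, as well as infinitely wide networks in the kernel regime \citep{jacot}. If the vectors $\phi(s)$ are linearly independent, the actor represents every policy of full support. If they are also orthogonal, it is a table with one learning rate per state.

\begin{algorithm}[h]
\For{$t=0,1,\dots$}{
Take $A_t\sim\mu_{\theta_t}(\cdot|S_t)$, observe $S_{t+1}$, and set $\rho_t=\pi_{\theta_t}(A_t|S_t)/\mu_{\theta_t}(A_t|S_t)$\;
$\delta_t=r(S_t,A_t)+\gamma\sum_a\pi_{\theta_t}(a|S_{t+1})q_t(S_{t+1},a)-q_t(S_t,A_t)$\;
$q_{t+1}=q_t+\alpha_t\delta_te_{(S_t,A_t)}$\;
$\theta_{t+1}=\theta_t+\beta_t\big(\rho_tq_t(S_t,A_t)\nabla\log\pi_{\theta_t}(A_t|S_t)-\lambda_t\nabla\KL(\fU\|\pi_{\theta_t}(\cdot|S_t))\big)$\;
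}
\caption{\label{alg fast}Off-Policy Actor Critic with a Fast Critic \citep{zhang22}}
\end{algorithm}

The critic in Algorithm~\ref{alg fast} is tabular, so that any failure is due to the actor. The following assumptions are those of \citet{zhang22}, with a wider range of learning rates.

\begin{assumption}[Learning rates]\label{as rates}
We have $\alpha_t=\alpha(t+t_0)^{-\epsilon_\alpha}$, $\beta_t=\beta(t+t_0)^{-\epsilon_\beta}$ and $\lambda_t=\lambda(t+t_0)^{-\epsilon_\lambda}$, where $\frac12<\epsilon_\alpha<\epsilon_\beta\le1$, $\alpha,\beta,\epsilon_\lambda>0$ and $\lambda\ge0$. The offset $t_0\geq1$ is large enough that $\alpha_0\le1$.
\end{assumption}

\begin{assumption}[Behavior policy]\label{as mu}
The map $\theta\mapsto\mu_\theta$ is Lipschitz. Every policy in the closure of its range has full support and induces an ergodic chain.
\end{assumption}

With $g_s\doteq\pi_\theta(\cdot|s)\odot\adv_{\pi_\theta}(s,\cdot)$, the mean actor update under an exact critic is
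\begin{equation}\label{eq mean}
G_\lambda(\theta)\doteq\sum_sd_{\mu_\theta}(s)\,\phi(s)\big[g_s+\lambda(\fU-\pi_\theta(\cdot|s))\big]^\top.
\end{equation}

\section{Stochastic Approximation around Traps}\label{sec sa}

In this section, we reduce the failure of Algorithm~\ref{alg fast} to a property of a small deterministic system. We first compare the iterates with the mean update. Let $\tau_t\doteq\sum_{k<t}\beta_k$ and $\epsilon_*\doteq\min\{\epsilon_\alpha-\frac12,\epsilon_\beta-\epsilon_\alpha\}$.

\begin{lemma}[Tracking]\label{lem track}
Let Assumptions~\ref{as rates} and~\ref{as mu} hold. For every $n$, there are a random variable $\mathsf e_n$ and a piecewise linear path $\tilde\theta$ with $\tilde\theta(\tau_n)=\theta_n$ such that, for all $t\ge n$ and $\tau\in(\tau_t,\tau_{t+1})$,
\[
\|\tilde\theta(\tau_t)-\theta_t\|\le\mathsf e_n,\qquad \big\|\tfrac{d}{d\tau}\tilde\theta(\tau)-G_{\lambda_t}(\tilde\theta(\tau))\big\|\le\mathsf e_n .
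\]
Given the history up to $S_n$, the mean of $\mathsf e_n$ is at most $C(n+t_0)^{-\epsilon_*}$, where $C$ does not depend on $n$, $t_0$ or the history.
\end{lemma}

\begin{definition}[Trap]
Let $f$ be a Lipschitz vector field, $\Omega$ a nonempty compact set, and $\fB$ a bounded open set. The pair $(\Omega,\fB)$ is a \emph{trap} of $f$ if every solution of $\dot x=f(x)$ starting in $\Omega$ is in the interior of $\Omega$ at some positive time, and stays in $\fB$ until then.
\end{definition}

\begin{lemma}[Robustness]\label{lem robust}
For every trap there is $\delta>0$ such that every absolutely continuous path starting in $\Omega$ with $\norm{\dot x-f(x)}\le\delta$ stays in $\fB$.
\end{lemma}

We construct traps in reduced models in which each state uses only a few actions.

\begin{definition}[Skeleton]
A \emph{skeleton} assigns to each state a nonempty set of \emph{live} actions. The other actions are \emph{dead}. Each live pair $(s,a)$ has a reward in $[-1,1]$ and weights $M(s'|s,a)\ge0$ of total mass at most $4/5$. Policies use live actions only, and their values solve $q(s,a)=r(s,a)+\sum_{s'}M(s'|s,a)v(s')$. We require all values to lie in $[-2,2]$. States that we do not describe have a single live action with zero reward and zero weights. There must be at least one such state.
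\end{definition}

Let $E$ be the span of the matrices $\phi(s)(e_a-e_{a'})^\top$ with $a,a'$ live at $s$, and let $\ell$ be the orthogonal projection of $\theta$ onto $E$. The softmax over the live actions depends only on $\ell$. For state weights $d(s;\ell)$, the \emph{skeleton flow} is
\begin{equation}\label{eq skeleton}
\dot\ell=\sum_sd(s;\ell)\,\phi(s)g_s^\top,
\end{equation}
where $g_s$ is now computed in the skeleton and vanishes on dead actions.

\begin{definition}[Failure]\label{def fail}
Algorithm~\ref{alg fast} \emph{fails with gap $c$} on an MDP and a behavior policy if there is a nonempty open set $O$ such that the following hold for every $q_0$ and all learning rates in Assumption~\ref{as rates}.
\begin{enumerate}
\item[(i)] For $\theta_0\in O$, the probability that $J(\pi_{\theta_t})\le J(\pi_*)-c$ for all $t$ tends to one as $t_0\to\infty$.
\item[(ii)] For every $\theta_0$ and all sufficiently large $t_0$, with positive probability $J(\pi_{\theta_t})\le J(\pi_*)-c$ for all large $t$.
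\end{enumerate}
Both statements must also hold when $q_t$ is replaced by the exact $q_{\pi_{\theta_t}}$.
\end{definition}

\begin{proposition}[From skeletons to MDPs]\label{prop embed}
Let the features be linearly independent and $\gamma\in[4/5,1)$. Let $d(\cdot;\ell)$ be a mixture of $k$ fixed distributions with coefficients Lipschitz in $\ell$, and let every state have at least $k$ dead actions. Suppose that \eqref{eq skeleton} has a trap $(\Omega,\fB)$, and that all skeleton policies in $\fB$ are suboptimal by at least $c'>c$. Then Algorithm~\ref{alg fast} fails with gap $c$ on an MDP with rewards in $[1,7]$ and a behavior policy satisfying Assumption~\ref{as mu}. If $k=1$, this behavior policy does not depend on $\theta$. If in addition $|\fA|$ is large enough, it can be taken uniform.
\end{proposition}

The proofs for this section are in Appendix~\ref{app sa}.

\section{Off-Policy Actor Critic with a Fast Critic}\label{sec fast}

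\subsection{Characterization of the Features}

\begin{theorem}[Only tabular actors are globally optimal]\label{thm iff}
Let $|\fS|\ge5$, $|\fA|\ge6$ and $\gamma\in[4/5,1)$.
\begin{enumerate}
\item[(a)] Suppose that the features are nonzero and pairwise orthogonal. Let Assumptions~\ref{as rates} and~\ref{as mu} hold with $\lambda>0$ and $4\epsilon_\lambda<\min\{\epsilon_*,1-\epsilon_\beta\}$. Then $J(\pi_{\theta_t})\to J(\pi_*)$ in probability, for every MDP and every initialization.
\item[(b)] For any other features, Algorithm~\ref{alg fast} fails with a positive gap on some MDP with rewards in $[1,7]$ and some behavior policy satisfying Assumption~\ref{as mu}. If the features are linearly independent, the gap is a universal constant.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app iff}. Part (a) is a qualitative form of the main theorem of \citet{zhang22}, and we prove it independently.\footnote{We could not verify one step of their argument. Their lower bound on the term $M_{11}$ drops a cross term in the case where that term is negative.} Part (b) is new. Its gap does not shrink as the features approach orthogonality.

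The idea behind (b) is as follows. If $K(s,s')\neq0$, an update at $s$ also moves the logits of $s'$. We make $s$ a copy of $s'$ and label its actions so that improving $s$ harms $s'$. By choosing which of the two states to visit, the behavior policy can move $s'$ in either direction. Two further states then suffice to close a stable loop.

The missing density ratio is the cause of this failure. Replace $d_{\mu_\theta}$ in \eqref{eq mean} by the discounted occupancy from a uniform start in the first term, and by the uniform distribution in the second. The update becomes the gradient of a KL regularized objective. For linearly independent features, it vanishes only where the gradient in the logits vanishes, and all such points are $\fO(\lambda)$-optimal \citep[Theorem~5.2]{agarwal}.

\subsection{Fixed Behavior Policies}

The behavior policy in Theorem~\ref{thm iff}(b) depends on $\theta$, as Assumption~\ref{as mu} allows. We now remove this dependence.

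\begin{theorem}[Failure under a fixed behavior policy]\label{thm fixed}
Let $|\fS|\ge9$, $|\fA|\ge4$ and $\gamma\in[4/5,1)$. Let the features be linearly independent, and suppose that some state $o$ satisfies $0<|K(s,o)|<K(o,o)$ for seven other states $s$. Then Algorithm~\ref{alg fast} fails with gap $1/3$ on some MDP with rewards in $[1,7]$ and some fixed behavior policy satisfying Assumption~\ref{as mu}. If $|\fA|$ exceeds a threshold depending on $\phi$, the behavior policy can be uniform.
\end{theorem}

The proof is in Section~\ref{app fixed}. If $o$ has the largest feature norm, then $|K(s,o)|<K(o,o)$ is automatic. The theorem therefore covers:
\begin{itemize}
\item Lebesgue almost every feature map of dimension at least $|\fS|$;
\item every strictly positive definite kernel with positive entries, such as the Gaussian kernel;
\item the actor $z(s,a)=\theta_{s,a}+c\,b_a$, a table with one trainable bias vector $b$, for every $c\ne0$.
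\end{itemize}

In the construction, a frequently visited state cycles through three actions, as in rock-paper-scissors. It drags seven rarely visited states along through the features, and their changing values sustain the cycle. The main difficulty is that these seven states are also learning. We arrange that their own updates, averaged over one cycle, hold them in place.

\section{Off-Policy Actor Critic with a Slow Target Network}\label{sec slow}

In this section, we let the actor follow a critic that changes more slowly than the actor itself. The logits $z_\theta(s,a)$ may now be nonlinear in $\theta$. The critic is $q_w(s,a)=\ip{w}{x(s,a)}$, where $w$ lies in a compact convex set $\fW$ with Euclidean projection $\Pi$.

\begin{algorithm}[h]
Choose $\theta_0$ and $w_0=\bar w_0\in\fW$\;
\For{$t=0,\dots,T-1$}{
Take $A_t\sim\mu(\cdot|S_t)$, observe $S_{t+1}$, and set $\rho_t=\pi_{\theta_t}(A_t|S_t)/\mu(A_t|S_t)$\;
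$\delta_t=r(S_t,A_t)+\gamma\sum_a\pi_{\theta_t}(a|S_{t+1})q_{\bar w_t}(S_{t+1},a)-q_{w_t}(S_t,A_t)$\;
$w_{t+1}=\Pi(w_t+\alpha\delta_tx(S_t,A_t))$\;
$\theta_{t+1}=\theta_t+\beta\big(\rho_tq_{\bar w_t}(S_t,A_t)\nabla\log\pi_{\theta_t}(A_t|S_t)-\lambda\nabla\KL(\fU\|\pi_{\theta_t}(\cdot|S_t))\big)$\;
$\bar w_{t+1}=\bar w_t+\eta(w_t-\bar w_t)$\;
}
\caption{\label{alg slow}Off-Policy Actor Critic with a Slow Target Network}
\end{algorithm}

\begin{assumption}[Regularity]\label{as reg}
The quantities $|z_{\theta_0}(s,a)|$, $\norm{\nabla z_\theta(s,a)}$ and $\|\nabla^2z_\theta(s,a)\|$ are at most $L$. Moreover, $\norm{x(s,a)}\le1$, and $\norm w\le B$ on $\fW$.
\end{assumption}

\begin{assumption}[Mixing and coverage]\label{as cover}
We have $\mu(a|s)\ge\mu_{min}>0$, and the chain induced by $\mu$ has mixing time $t_{mix}$. Let $\fD$ be the set of laws of $(S_n,A_n)$, over all $n\ge0$ and all nonstationary policies started from $p_0$. Every $\nu\in\fD$ satisfies $\nu(s,a)\le C_\mu d_\mu(s)\mu(a|s)$.
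\end{assumption}

Let $\fT^\pi$ be the Bellman operator on action values, and let $\norm\cdot_\mu$ be the $L^2$ norm under $d_\mu(s)\mu(a|s)$. Define $A_{\theta,w}(s,a)\doteq q_w(s,a)-\sum_{a'}\pi_\theta(a'|s)q_w(s,a')$, and let $A^+_{\theta,w}$ be its positive part.

\begin{assumption}[Approximation errors]\label{as approx}
There are $\varepsilon_c\ge0$ and $\varepsilon_a\in[0,1]$ such that, for all $\theta$ and $w\in\fW$,
\[
\min_{w'\in\fW}\norm{q_{w'}-\fT^{\pi_\theta}q_w}_\mu\le\varepsilon_c,\qquad
\min_{\norm v\le B}\E_{s\sim d_\mu}\max_a\big(\ip v{\nabla z_\theta(s,a)}-A^+_{\theta,w}(s,a)\big)^2\le\varepsilon_a^2 .
\]
\end{assumption}

The first quantity is the inherent Bellman error. The second is a compatible function approximation error for the positive part of the advantage. For fixed $w$, the mean actor update is the gradient of
\[
f(\theta,w)\doteq\E_{s\sim d_\mu}\Big[\sum_a\pi_\theta(a|s)q_w(s,a)-\lambda\KL(\fU\|\pi_\theta(\cdot|s))\Big].
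\]
This function is not concave in $\theta$. Nevertheless, a small gradient forces the actor to be nearly greedy.

\begin{lemma}[Gradient domination]\label{lem dom}
Under Assumption~\ref{as approx}, for every $\lambda>\varepsilon_a$,
\[
\E_{s\sim d_\mu}\max_aA_{\theta,w}(s,a)\le|\fA|\Big(5\lambda+\frac{B\norm{\nabla_\theta f(\theta,w)}}{\lambda}\Big).
\]
\end{lemma}

\begin{theorem}[Optimality of the actor]\label{thm target}
Let Assumptions~\ref{as reg}--\ref{as approx} hold. Set
\[
\alpha=T^{-1/4},\quad\beta=T^{-1/2},\quad\eta=\frac{\log T}{(1-\gamma)T},\quad\lambda=\varepsilon_a+T^{-1/8},
\]
where $T$ is even and large enough that $\eta\le\beta$. If $k$ is uniform on $\{T/2,\dots,T-1\}$, then Algorithm~\ref{alg slow} satisfies
\[
J(\pi_*)-\E J(\pi_{\theta_k})\le\frac{4C_\mu}{(1-\gamma)^2}\big(\varepsilon_c+5|\fA|\varepsilon_a\big)+C\,\frac{\sqrt{\log T}}{T^{1/8}} .
\]
The constant $C$ depends only on $L$, $B$, $\mu_{min}$, $t_{mix}$, $C_\mu$, $r_{max}$ and $\gamma$.
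\end{theorem}

The proofs are in Appendix~\ref{app slow}. No eigenvalue of a Fisher matrix or of a feature covariance enters the bound.

Suppose that the actor is linear, and that the actor and the critic both have linearly independent features. Let $\fW$ consist of the $w$ in the span of the critic features with $\norm{q_w}_\infty\le r_{max}/(1-\gamma)$. Then $\varepsilon_a=\varepsilon_c=0$ for large $B$. Hence Algorithm~\ref{alg slow} reaches the optimal value on every instance of Theorem~\ref{thm fixed}, with the same actor and the same data.

\section{Related Work}

Tabular guarantees without density ratios go back to \citet{degris}. They were developed by \citet{laroche}, by \citet{zhang22}, and, for the on-policy discount mismatch, by \citet{wang25}. The last paper also proves approximate stationarity for general actors. \citet{hamza} obtain the optimal rate for tabular single-loop methods that update the policy directly.

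The counterexamples of \citet{imani}, \citet{liu19} and \citet{nota} use aliased states. The lower bound of \citet{li26} for updates based on the data distribution uses an actor that is incompatible with the critic. Each of these works exhibits particular bad features. Theorems~\ref{thm iff} and~\ref{thm fixed} instead take the features as given, and they apply when there is no approximation error.

With function approximation, global optimality is known for natural gradient and proximal actors \citep{agarwal,fu,chen22,li26}. For vanilla actors, it is known with on-policy samples or density ratios, under conditions on the Fisher information or for wide networks \citep{liu20,wang20,xu}. To our knowledge, Theorem~\ref{thm target} is the first such guarantee for a single-loop vanilla actor with uncorrected off-policy data.

Several ingredients come from earlier work. Target networks are known to stabilize off-policy critics \citep{zhang21}. \citet{bhatnagar} observe in the tabular setting that reversing the timescales emulates value iteration. Our error propagation follows \citet{munos}, and Lemma~\ref{lem dom} builds on the log barrier argument of \citet{agarwal}. Lemma~\ref{lem track} uses the Poisson equation method of \citet{benveniste}, and the positive probability argument follows the attainability idea of \citet{benaim}. The cycle in Theorem~\ref{thm fixed} is modeled on the cycles of fictitious play \citep{shapley}.

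\section{Conclusion}

In this paper, we show that the tabular optimality of the uncorrected off-policy actor critic depends on the absence of generalization between states. With a fast critic, no other state features have this guarantee. With a slow target network, every smooth actor has it up to approximation errors.

The negative results are worst case statements. Their state distributions are very uneven, and the probability in Definition~\ref{def fail}(ii) can be tiny. They do not cover finite networks outside the kernel regime. For fixed behavior policies and features of equal norm, we leave open the case in which every state is correlated with at most six others. We also do not claim that the exponent $1/8$ is optimal.

\appendix

\section{Proofs of Section~\ref{sec sa}}\label{app sa}

In all proofs, $c$ and $C$ denote positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

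\subsection{Proof of Lemma~\ref{lem track}}

Since $\alpha_t\le1$, we have $\norm{q_t}_\infty\le\max\{\norm{q_0}_\infty,r_{max}/(1-\gamma)\}$. Let $\chi_t=(\theta_t,q_t,\lambda_t)$ and $Y_t=(S_t,A_t,S_{t+1})$. The increments of $q_t$ and $\theta_t$ both have the form $a_tF(\chi_t,Y_t)$, where $a_t\in\{\alpha_t,\beta_t\}$ and $F$ is bounded and Lipschitz in $\chi$. Also $\norm{\chi_{t+1}-\chi_t}\lesssim\alpha_t$.

Let $P_\theta$ be the state transition matrix of $\mu_\theta$. By Assumption~\ref{as mu} and compactness, $d_{\mu_\theta}$ and $(I-P_\theta+\mathbf1d_{\mu_\theta}^\top)^{-1}$ are bounded and Lipschitz in $\theta$, and $d_{\mu_\theta}$ is bounded away from zero. Let $F_1(\chi,s)$ be the mean of $F$ given the current state $s$, and let $\bar F(\chi)$ be its stationary mean. The Poisson equation $\hat F-P_\theta\hat F=F_1-\bar F$ then has a bounded Lipschitz solution. Hence
\[
F(\chi_t,Y_t)-\bar F(\chi_t)=D_{t+1}+\hat F(\chi_t,S_t)-\hat F(\chi_t,S_{t+1}),
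\]
where the $D_{t+1}$ are bounded martingale differences. Let $M_t^q$ and $M_t^\theta$ be the sums $\sum_{k=n}^{t-1}a_k(F-\bar F)$ for the two updates, and let $\mathsf m=\sup_t(\|M^q_t\|+\|M_t^\theta\|)$. Doob's inequality and summation by parts give
\[
\E\mathsf m\lesssim\Big(\sum_{k\ge n}\alpha_k^2\Big)^{1/2}+\alpha_n+\sum_{k\ge n}\alpha_k^2\lesssim(n+t_0)^{1/2-\epsilon_\alpha}.
\]

For the critic, $\bar F=-D_\mu(I-\gamma P_\pi)(q-q_\pi)$. Here $D_\mu$ is the diagonal matrix of invariant state-action probabilities, and $P_\pi$ is the state-action transition matrix. The matrix $I-\alpha_tD_\mu(I-\gamma P_\pi)$ is nonnegative, with row sums at most $1-c\alpha_t$. Therefore $u_t=\|q_t-M^q_t-q_{\pi_{\theta_t}}\|_\infty$ satisfies
\[
u_{t+1}\le(1-c\alpha_t)u_t+C(\alpha_t\mathsf m+\beta_t).
\]
Let $\varpi_t=\prod_{k=n}^{t-1}(1-c\alpha_k)$. Since $\beta_t/\alpha_t$ decreases,
\[
\|q_t-q_{\pi_{\theta_t}}\|\lesssim\varpi_t+\mathsf m+\beta_n/\alpha_n,\qquad\sum_{t\ge n}\beta_t\varpi_t\lesssim\beta_n/\alpha_n .
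\]

For the actor, it follows that $\bar F(\chi_t)=G_{\lambda_t}(\theta_t)+b_t+b_t'$, with $\norm{b_t}\lesssim\varpi_t$ and $\norm{b'_t}\lesssim\mathsf m+\beta_n/\alpha_n$. Set $\tilde\theta(\tau_t)=\theta_t-M_t^\theta-\sum_{k=n}^{t-1}\beta_kb_k$ and interpolate linearly. Since $G_\lambda$ is bounded and Lipschitz, the lemma holds with $\mathsf e_n=C(\mathsf m+\beta_n/\alpha_n)$. For an exact critic, the same proof applies with $b_t=b_t'=0$.\qed

\subsection{Proof of Lemma~\ref{lem robust}}

Fix $x\in\Omega$ and its return time $T_x>0$. By Gronwall's inequality, there are a neighborhood of $x$ and a tolerance $\delta_x>0$ with the following property. Every path that starts in the neighborhood and has error at most $\delta_x$ stays in $\fB$ on $[0,T_x]$ and is in $\Omega$ at time $T_x$. Cover $\Omega$ by finitely many of these neighborhoods, take the smallest tolerance, and iterate. The finitely many return times are bounded below, so the iteration covers all times.\qed

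\subsection{Proof of Proposition~\ref{prop embed}}

\paragraph{The MDP.} Let $\bot$ be an undescribed state. A live action moves to $s'$ with probability $M(s'|s,a)/\gamma$, and to $\bot$ otherwise. Policies on the live actions then have their skeleton values. Dead actions have reward $-5$, so their advantage under these policies is at most $-1$.

Write $d(\cdot;\ell)=\sum_{i\le k}\omega_i(\ell)\nu_i$. The $i$-th dead action of each state draws the next state from $\nu_i$, and any further dead action draws it from $\nu_1$. The behavior policy takes the $i$-th dead action with probability $\omega_i(\ell)$.

Now mix the behavior policy and all transitions with uniform distributions, using a small weight $\iota>0$. Then Assumption~\ref{as mu} holds, the values change by $\fO(\iota)$, and $d_{\mu_\theta}=d(\cdot;\ell)+\fO(\iota)$. If $k=1$, the uniform behavior policy has the same properties once almost all actions are dead. Fix $\iota$ so that these errors are small compared with $1$, with $c'-c$, and with the tolerance of Lemma~\ref{lem robust}. Finally, add $6$ to all rewards, which changes no advantage.

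\paragraph{Dead actions stay unlikely.} Fix a live action $a_s$ for each state $s$. For each dead pair $i=(s,a)$, let $V_i$ be the component of $\phi(s)(e_a-e_{a_s})^\top$ orthogonal to $E$, and let $w_i=\ip\theta{V_i}$. The $V_i$ are linearly independent because the features are. Their Gram matrix $\hat K$ is thus positive definite.

Suppose that $\ell\in\bar\fB$ and $\max_iw_i$ is sufficiently negative. Then the dead pair $i$ has probability $\asymp e^{w_i}$ and advantage at most $-1/2$. Under $\dot\theta=G_0(\theta)$, we therefore have
\[
\dot w=-\hat Kb,\qquad b_i\asymp e^{w_i}.
\]
Let $O=\{\theta:\ell\in\operatorname{int}\Omega,\ \max_iw_i<-W\}$. We claim that, for large $W$ and then small $\delta$, every path from $O$ with $\|\dot\theta-G_0(\theta)\|\le\delta$ satisfies
\begin{equation}\label{eq inv}
\ell\in\fB,\qquad\max_iw_i<-W+C_1
\end{equation}
at all times, where $C_1$ does not depend on $W$.

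Consider the first time at which \eqref{eq inv} fails. Until then the dead probabilities are $\fO(e^{-W})$, so $\ell$ follows \eqref{eq skeleton} within the tolerance of Lemma~\ref{lem robust}. Hence the first condition still holds. For the second, let $w^0$ be the value of $w$ at the last time when $\max_iw_i=-W$. Put $v=w^0-\Lambda\mathbf1$ and $\mathcal E=\frac12(w-v)^\top\hat K^{-1}(w-v)$. From that time on,
\[
\dot{\mathcal E}\le-\sum_i(w_i-v_i)b_i+C\delta\sqrt{\mathcal E}.
\]
An index with $w_i<v_i$ contributes at most $Ce^{v_i}\le Ce^{-W-\Lambda}$. An index maximizing $w_i$ contributes at most $-c\Lambda e^{-W}$. The other indices contribute nonpositive terms. Choose a large constant $\Lambda$ and then a small $\delta$. Then $\mathcal E$ never exceeds its initial value, which is $\fO(\Lambda^2)$. Thus $\|w-w^0\|_\infty<C_1$ for a suitable $C_1$, and the claim follows.

On the set \eqref{eq inv}, the suboptimality exceeds the required gap by a fixed margin. Since $\norm{G_\lambda-G_0}\lesssim\lambda$, Lemma~\ref{lem track} and Markov's inequality give the following. Given any history with $\theta_n\in O$, the gap persists forever with probability $1-o(1)$ as $n+t_0\to\infty$. This proves (i).

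\paragraph{Reaching $O$.} Every finite continuation of the state-action sequence has positive probability. For (ii), it thus suffices to find one continuation that leads to $O$.

First sweep through all pairs repeatedly. All rewards are at least $1$, so $q_t\ge1/2$ holds once $\sum_t\alpha_t$ exceeds a constant, and it remains true afterwards. During this stage $\theta_t$ moves by $o(1)$ as $t_0\to\infty$.

Membership in $O$ depends only on $\pi_\theta$. Fix the policy $\pi^\circ$ of a point of $O$, and let $\mathcal L(\theta)=\sum_s\KL(\pi^\circ_s\|\pi_s)$, where $\pi_s=\pi_\theta(\cdot|s)$. Then $\{\mathcal L<\epsilon\}\subset O$ for some $\epsilon>0$. Sampling $(s,a)$ moves $\theta$ by
\[
\beta_t\big[c_t\,\pi_s(a)\,\phi(s)(e_a-\pi_s)^\top+\fO(\lambda_t)\big],\qquad c_t\in[1/2,C].
\]
The derivative of $\mathcal L$ along $\phi(s)(e_a-\pi_s)^\top$ is $u_s(a)-\ip{\pi_s}{u_s}$, where $u_s=\sum_{s'}K(s,s')(\pi_{s'}-\pi_{s'}^\circ)$. If $\pi\ne\pi^\circ$, some $u_s$ is nonzero and sums to zero. Hence this derivative is negative for some pair $(s,a)$.

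The policies with $\epsilon\le\mathcal L\le\mathcal L(\theta_0)+1$ form a compact set of policies with full support. For large $t_0$, a suitable sample therefore decreases $\mathcal L$ by at least $c\beta_t$ anywhere on this set. Since $\sum_t\beta_t=\infty$, finitely many samples lead to $O$.\qed

\section{Proofs of Section~\ref{sec fast}}

When a state $s$ has two live actions, we call them \on{} and \off{}. We write $p_s$ for the probability of \on{}, and set
\[
\Delta_s=q(s,\on)-q(s,\off),\qquad V_s=\phi(s)(e_\on-e_\off)^\top,\qquad\zeta_s=\ip\ell{V_s}=\log\frac{p_s}{1-p_s}.
\]
Such a state contributes $d(s)p_s(1-p_s)\Delta_sV_s$ to \eqref{eq skeleton}.

\subsection{Proof of Theorem~\ref{thm iff}}\label{app iff}

\paragraph{Part (a).} Fix a large $t$, and write $\bar\lambda=\lambda_t$. Apply Lemma~\ref{lem track} with $n=\lceil\sqrt t\rceil$. Since $4\epsilon_\lambda<\epsilon_*$, we have $\mathsf e_n\le\bar\lambda^2$ with probability $1-o(1)$. We work on this event.

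Let $z$ be the logits of the path $\tilde\theta$, centered to have sum zero in each state. By orthogonality, during step $k$,
\begin{equation}\label{eq tab}
\dot z(s,a)=\omega_s\big[\pi(a|s)(\adv_\pi(s,a)-\lambda_k)+\lambda_k/|\fA|\big]+\fO(\bar\lambda^2),
\end{equation}
where $\omega_s=K(s,s)d_{\mu_\theta}(s)\asymp1$. Since $\pi(a|s)\le e^{z(s,a)}$, a logit below $\log(c\bar\lambda)$ increases at a rate of at least $c\bar\lambda$. Initially $\norm z\lesssim t^{(1-\epsilon_\beta)/2}$, which is $o(\bar\lambda t^{1-\epsilon_\beta})$. Hence $\norm z\lesssim\log(1/\bar\lambda)$ between steps $t/2$ and $t$.

On this interval $\lambda_k\asymp\bar\lambda$, so
\[
\ip{g_s}{\dot z(s,\cdot)}\ge c\norm{g_s}^2-C\bar\lambda\norm{g_s}\ge-C\bar\lambda^2.
\]
By the policy gradient theorem, $\dot v_\pi(s)\ge-C\bar\lambda^2$ for every $s$. Working backwards from $\tau_t$, divide the interval into windows of length $\bar\lambda^{-3/2}$. The number of windows tends to infinity. Within one window, each value decreases by at most $o(1)$.

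Fix $\epsilon>0$, and suppose that $\adv_\pi(s,a)\ge\epsilon$ at the start of a window. If this advantage stayed above $\epsilon/2$, then \eqref{eq tab} would increase $z(s,a)$ by $c\bar\lambda^{-1/2}$, contradicting the bound on $z$. So some value changes by $\epsilon/4$, and this change must be an increase. Thus $\sum_sv_\pi(s)$ gains at least $\epsilon/8$ over the window.

Since values are bounded, some window starts with all advantages below $\epsilon$. At that time, $v_{\pi_*}-v_\pi\le\epsilon/(1-\gamma)$. Take the last such window. The sum of the values loses $o(1)$ in it and increases over every later window. Hence $\sum_s(v_{\pi_*}-v_\pi)(s)\le|\fS|\epsilon/(1-\gamma)+o(1)$ at time $\tau_t$, which proves (a).

\paragraph{Part (b) for dependent features.} Suppose that $\sum_sc_s\phi(s)=0$ with some $c_s\neq0$. Let $p_0$, the behavior policy and all transitions be uniform. Give reward $2$ to action $0$ where $c_s\ge0$, and to action $1$ where $c_s<0$. Give reward $1$ otherwise. Since $\sum_sc_s(z(s,0)-z(s,1))=0$, the best action has probability at most $1/2$ in some state. Every $\pi_\theta$ is thus suboptimal by at least $1/(2|\fS|)$.

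\paragraph{Part (b) for independent features.} Name four states $0,1,2,3$ so that $K(0,1)\ne0$. States $0$ and $1$ have live actions $\{0,1\}$, labeled so that $\ip{V_0}{V_1}<0$. State $2$ has live actions $\{2,3\}$, and state $3$ has $\{4,5\}$. All other inner products between distinct $V_s$ then vanish. The skeleton is as follows, where every move has weight $4/5$ and ``stop'' means zero weights.
\begin{center}
\begin{tabular}{l|l|l}
state & \on & \off\\\hline
$0$ and $1$ & reward $3/4$, move to $3$ & reward $0$, move to $2$\\
$2$ & reward $1$, stop & reward $-1/10$, move to $1$\\
$3$ & reward $0$, move to $2$ & reward $0$, stop
\end{tabular}
\end{center}
We have $\Delta_0=\Delta_1$, and every $\Delta_s$ depends only on $(p_1,p_2,p_3)$. By the policy improvement theorem, the sign of $\Delta_s$ does not depend on $p_s$.

The value of state $2$ is $1$ if $p_2=1$. It is $-5/18$ if $p_1=p_2=0$, and $125/122$ at $(p_1,p_2,p_3)=(1,0,1)$. Also $\Delta_1=3/4-4/5$ when $(p_2,p_3)=(1,0)$. With $*$ denoting any probability, these facts give
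\begin{equation}\label{eq signs}
\begin{array}{lll}
\Delta_3<0\text{ at }(0,0,*),&\Delta_2>0\text{ at }(0,*,0),&\Delta_1<0\text{ at }(*,1,0),\\
\Delta_3>0\text{ at }(1,1,*),&\Delta_2<0\text{ at }(1,*,1),&\Delta_1>0\text{ at }(*,0,1).
\end{array}
\end{equation}

Let $u_0,\dots,u_3$ be the coordinates of $\ell$ in the basis $V_0,\dots,V_3$. Rescale them by positive constants $k_s$ so that
\[
\zeta_1=u_1-u_0,\quad\zeta_2=u_2,\quad\zeta_3=u_3,\qquad\dot u_s=k_s\,d(s)\,p_s(1-p_s)\Delta_s .
\]
Start from $u=R\,(2,1,-1,1)$. Reverse the signs of $u_3,u_2,u_1,u_0$ in this order, and then do so again. This traces a simple closed polygon with eight edges. Let $E_i$ be the unit direction of edge $i$ and $P_i$ its endpoint. Fix a large universal constant $R$. By \eqref{eq signs} and continuity, each edge moves its coordinate $u_s$ in the direction of the sign of $\Delta_s$, and this sign is strict within $\ell_\infty$ distance $3$ of the edge.

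Consider the tube of $\ell_\infty$ radius $1$ around the polygon, and cut it at the midpoints of the edges. On the piece containing $P_i$, define
\[
f(u)=\chi E_i+(1-\chi)E_{i+1},\qquad\chi=\big[4\ip{P_i-u}{E_i}\big]\cdot\big[2-\ip{u-P_i}{E_{i+1}}\big],
\]
where $[\,\cdot\,]$ clips to $[0,1]$. This field is Lipschitz on the tube, and it uses $E_i$ only within distance $2$ of edge $i$.

Start within distance $1/2$ of the midpoint of an edge. The solution brings the moving coordinate within $1/4$ of its target and never overshoots. Only then does it begin the next edge. The other coordinates do not move. After one lap, the solution is within $1/4$ of the same midpoint. Hence the cube of radius $1/2$ around that midpoint and the open tube form a trap.

Let $d(s;\ell)$ be proportional to $f_s/(k_sp_s(1-p_s)\Delta_s)$, and zero where $f_s=0$. These weights are nonnegative and Lipschitz on the tube. Extend them to a Lipschitz map from $E$ into the simplex on the four states. On the tube, \eqref{eq skeleton} is a time change of $\dot u=f(u)$, so it has the same trap.

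In the tube, $|\zeta_s|\le3R+2$ for $s=1,2,3$. No such policy is optimal on these three states, since otherwise all their actions would be optimal, contradicting \eqref{eq signs}. Let $p_0$ be uniform on them. By compactness, the suboptimality is bounded below by a universal constant. Proposition~\ref{prop embed} with $k=4$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm fixed}}\label{app fixed}

For the seven states $s$ in the statement, let $\kappa_s=|K(s,o)|/K(o,o)\in(0,1)$. Let $b$ be one with the smallest $\kappa_s$, and write $\kappa=\kappa_b$. We call the other six the \emph{core}, and name them by the ordered pairs $ik$ of distinct elements of $\mathbb Z_3$. For a pair $ik$, the letter $l$ denotes the third element. We use a small parameter $\vartheta\le1/4$, a large parameter $X$, and $\epsilon=X^{-3\kappa/2}$.

\paragraph{Step 1: The skeleton.} State $ik$ has live actions $\{i,k\}$, state $b$ has $\{0,3\}$, and state $o$ has $\{0,1,2\}$.
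\begin{center}
\begin{tabular}{l|l|l}
state & \on & \off\\\hline
$ik$ & reward $\frac12-\vartheta$, weight $\frac12+\vartheta$ on $il$ & reward $0$, weight $\frac12$ on $lk$\\
$b$ & reward $0$, weight $\frac12$ on $02$ & reward $0$, weight $\frac12$ on $12$
\end{tabular}
\end{center}
The values $v_s$ lie in $[0,1]$, and the optimal value of every core state is $1$.

\emph{Phase $j$} is the core policy in which $ik$ is \on{} exactly when $i=j$. In phases $i$, $l$ and $k$, we have $v_{ik}=1$, $\frac12$ and $0$, respectively. Consequently,
\begin{equation}\label{eq phases}
\Delta_{ik}=\tfrac34\text{ in phase }i,\qquad\Delta_{ik}=-\vartheta\text{ in phase }l,\qquad\Delta_b=\tfrac14,-\tfrac14,0\text{ in phases }0,1,2.
\end{equation}
Define the following linear functions of the values:
\begin{gather*}
\psi_{ik}\doteq v_{ik}-\tfrac12v_{lk}=p_{ik}\Delta_{ik},\qquad\Psi_i\doteq\tfrac23(\psi_{i,i+1}+\psi_{i,i-1}),\\
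N\doteq v_{02}+v_{12}-3v_b=p_b\psi_{12}+(1-p_b)\psi_{02}.
\end{gather*}
In phase $j$, we have $\Psi_i=\mathbb I_{i=j}$. For every policy, $\sum_i\Psi_i=\frac13\sum_{ik}v_{ik}$. Set
\[
R_a\doteq\Psi_{a-1}-\Psi_{a+1}-\mathbb I_{a=2}\,(N-B_0\epsilon\Psi_0),
\]
where $B_0$ depends only on $\kappa$ and is fixed in Step 4. State $o$ has zero rewards, and its weights are defined by
\[
q(o,a)=\tfrac1{14}\Big(v_b+\sum_{ik}v_{ik}\Big)+\varsigma R_a.
\]
For a small $\varsigma>0$, these weights are nonnegative with mass at most $4/5$.

\paragraph{Step 2: Coordinates.} Let $y\in\R^3$ be the live logits of $o$, centered to have sum zero. Put
\[
x_a=e^{-y_a},\qquad H=\sum_ax_a,\qquad\xi=x/H,\qquad h=\log(H/X),\qquad Z=\sum_a1/x_a .
\]
Then $x_0x_1x_2=1$, and the policy at $o$ is $\pi_a=1/(x_aZ)$.

Let $\hat V_s$ be the component of $V_s$ orthogonal to all $\phi(o)(e_a-e_{a'})^\top$ with $a,a'\le2$. The Gram matrix $\tilde K$ of the seven $\hat V_s$ is positive definite. Choose the labels \on{} and \off{} according to the sign of $K(s,o)$, so that
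\[
\zeta_{ik}=\kappa_{ik}(y_i-y_k)+\langle\ell,\hat V_{ik}\rangle,\qquad\zeta_b=\kappa y_0+\langle\ell,\hat V_b\rangle.
\]
We shift each $\langle\ell,\hat V_s\rangle$ by a constant to obtain a coordinate $m_s$ with
\begin{equation}\label{eq odds}
\frac{p_{ik}}{1-p_{ik}}=c_{ik}e^{m_{ik}}\Big(\frac{x_k}{x_iX^{3/2}}\Big)^{\kappa_{ik}},\qquad\frac{p_b}{1-p_b}=c_be^{m_b}\big(x_0X^{1/2}\big)^{-\kappa}.
\end{equation}
The constants $c_s$ are fixed in Step 4 and do not depend on $X$.

Normalizing the state weights only rescales time, so we may take $d(o)=1/(\varsigma K(o,o))$. The weights of the seven states will be proportional to a small number $\eta$, and the remaining weights are zero. With $F_s=p_s(1-p_s)\Delta_s$, the skeleton flow reads
\begin{equation}\label{eq flow}
\dot x_a=\frac{\ip\pi R-R_a}Z+\fO(\eta),\qquad\dot m=\tilde K\,\big(d(s)F_s\big)_s .
\end{equation}
We work in the bounded open set $\fB=\{|h|<1,\ \norm m_\infty<1\}$.

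Until Step 5 we take $\eta=0$, so that $m$ is constant. Let $\varphi$ be the polar angle of $\xi$ around the center of the simplex, and let
\[
du\doteq\sum_a(\xi_a\,d\xi_{a+1}-\xi_{a+1}\,d\xi_a)=\sqrt3\,\norm{\xi-\tfrac13\mathbf1}^2d\varphi.
\]
On each side of the simplex, $du$ is the uniform measure of mass one. Define
\[
D_h\doteq\sum_a(3\pi_a-1)R_a,\qquad D_\varphi\doteq\sum_a\xi_a(R_{a-1}-R_{a+1}).
\]
Direct differentiation gives
\begin{equation}\label{eq polar}
\dot h=\frac{D_h}{HZ},\qquad\dot u=\frac{D_\varphi}{HZ}.
\end{equation}

\paragraph{Step 3: Uniform bounds.} The constants in this step may depend on $\vartheta$, but not on $X$. Order the coordinates as $x_j\le x_{j'}\le x_{j''}$. On $\fB$ we have
\[
x_{j''}\asymp X,\qquad x_j\lesssim X^{-1/2}\lesssim x_{j'}.
\]
Put $\sigma=\xi_{j'}$ and $\omega=\epsilon\sigma^{-\kappa}\lesssim1$. From \eqref{eq odds} and $x_j=1/(x_{j'}x_{j''})$, we obtain, for every $k$,
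\begin{equation}\label{eq probs}
p_{j'k}\lesssim\omega,\qquad p_{j''k}\lesssim\epsilon,\qquad p_{jj''}\gtrsim1,\qquad1-\pi_j\lesssim\omega.
\end{equation}
Likewise, $1-p_b\lesssim\omega$ if $j=0$, $p_b\lesssim\omega$ if $j'=0$, and $p_b\lesssim\epsilon$ if $j''=0$. It follows that $\Psi_{j'}$, $\Psi_{j''}$ and $N$ are $\fO(\omega)$.

Equation~\eqref{eq odds} also gives $p_s(1-p_s)\lesssim X^{-3\kappa_s/2}\sigma^{-2\kappa_s}$. Since $HZ\asymp X^3\sigma$, we get
\begin{equation}\label{eq dominate}
|D_h|\lesssim\epsilon\sigma^{-\kappa},\qquad HZ|F_s|\lesssim X^{3-3\kappa_s/2}\sigma^{1-2\kappa_s}.
\end{equation}

Next we show that $\xi$ keeps rotating. By the definition of $R$,
\[
D_\varphi=\tfrac13\sum_{ik}v_{ik}-3\sum_a\xi_a\Psi_a+(\xi_1-\xi_0)(N-B_0\epsilon\Psi_0).
\]
The first term is at least $c$, because $v_{jj''}\ge p_{jj''}/4$. The second is $\fO(\epsilon)$, because $\xi_j\lesssim X^{-3/2}$, $\sigma\omega\le\epsilon$ and $\Psi_{j''}=\fO(\epsilon)$. The third is at least $-C\epsilon$ in each of three cases:
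\begin{itemize}
\item If $j''=2$, then $|\xi_1-\xi_0|\le\sigma$ and $N=\fO(\omega)$.
\item If $j''=0$, then $p_b$ and $\psi_{02}$ are $\fO(\epsilon)$, and so is $N$.
\item If $j''=1$, then $\xi_1\ge\xi_0$, $\psi_{12}=\fO(\epsilon)$, and $\psi_{02}=\frac34v_{02}-\frac12\psi_{12}\ge-C\epsilon$.
\end{itemize}
Hence $D_\varphi\ge c$ on $\fB$ for large $X$.

The angular distance from $\xi$ to the nearest vertex is $\fO(\sigma)$, and all $\kappa_s<1$. The powers of $\sigma$ in \eqref{eq dominate} are therefore dominated by integrable functions of $\varphi$ that do not depend on $X$. In particular, a solution starting in $\fB$ with $|h|\le1/2$ completes a revolution in finite time, during which $h$ varies by $\fO(\epsilon)$.

\paragraph{Step 4: One revolution.} Fix an angle that does not point at a vertex, and let $X\to\infty$. The following limits are uniform in $(h,m)$. The point $\xi$ tends to an interior point of the side $\xi_j=0$. The core policy tends to phase $j$. Moreover, $D_\varphi\to1$ and $HZ\sim X^3e^{3h}\xi_{j'}\xi_{j''}$.

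By \eqref{eq odds}, for a core state $s=ik$,
\[
X^{3\kappa_s/2}p_s(1-p_s)\to
\begin{cases}
c_s^{-1}e^{-m_s-3\kappa_sh}(\xi_k^2\xi_l)^{-\kappa_s},&j=i,\\
c_se^{m_s}(\xi_k/\xi_i)^{\kappa_s},&j=l,\\
0,&j=k.
\end{cases}
\]
For the state $b$,
\[
\frac{1-p_b}\epsilon\to c_b^{-1}e^{-m_b-2\kappa h}(\xi_1\xi_2)^{-\kappa}\ \text{ if }j=0,\qquad\frac{p_b}\epsilon\to c_be^{m_b-\kappa h}\xi_0^{-\kappa}\ \text{ if }j\ne0.
\]

We integrate $F_s$ over one revolution, using \eqref{eq phases}, \eqref{eq polar} and dominated convergence. For each $s$, the limit has one positive term proportional to $1/c_s$ and one negative term proportional to $c_s$. We choose $c_s$ so that they cancel at $(h,m)=0$. Then $c_b$ depends only on $\kappa$, and each $c_{ik}$ is a constant multiple of $\vartheta^{-1/2}$. We obtain constants $k_s>0$ such that
\begin{equation}\label{eq m}
\int F_s\,d\tau=k_sX^{3-3\kappa_s/2}\big(\Gamma_s+o(1)\big),
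\end{equation}
where
\[
\Gamma_{ik}=e^{3h}\big(e^{-m_{ik}-3\kappa_{ik}h}-e^{m_{ik}}\big),\qquad\Gamma_b=e^{3h}\big(e^{-m_b-2\kappa h}-e^{m_b-\kappa h}\big).
\]

For the change in $h$, write
\[
D_h=3\sum_a\pi_a(\Psi_{a-1}-\Psi_{a+1})+(1-3\pi_2)(N-B_0\epsilon\Psi_0).
\]
At our fixed angle, $1-\pi_j=o(\epsilon)$. For $i\ne j$, the limits above and \eqref{eq phases} give
\[
\limsup|\psi_{ik}|/\epsilon\le C\sqrt\vartheta\,\sigma^{-\kappa_{ik}},
\]
with $C$ independent of $\vartheta$. Up to such terms, $D_h$ is asymptotic to $\frac34(1-p_b)-B_0\epsilon$ for $j=0$, to $\frac34p_b$ for $j=1$, and to $0$ for $j=2$. Define
\[
B_1=\frac3{4c_b}\int_0^1(u(1-u))^{-\kappa}du,\qquad B_2=\frac{3c_b}4\int_0^1u^{-\kappa}du,\qquad B_0=B_1+B_2 .
\]
By \eqref{eq dominate} and the reverse Fatou lemma, one revolution changes $h$ by
\begin{equation}\label{eq h}
\epsilon\big(\Xi+\fO(\sqrt\vartheta)+o(1)\big),\qquad\Xi\doteq B_1(e^{-m_b-2\kappa h}-1)+B_2(e^{m_b-\kappa h}-1).
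\end{equation}
The functions $\Gamma_s$ and $\Xi$ depend on neither $\vartheta$ nor $X$.

\paragraph{Step 5: The trap.} Let
\[
\chi=\frac{B_2-B_1}{\kappa(2B_1+B_2)},\qquad\Omega=\big\{m^\top\tilde K^{-1}m\le\delta^2,\ |h-\chi m_b|\le\delta^{3/2}\big\},
\]
with no constraint on the angle. Note that $\kappa\chi>-1/2$. On $\Omega$, Taylor expansion gives
\begin{gather*}
\Xi=-\kappa(2B_1+B_2)(h-\chi m_b)+\fO(\delta^2),\\
\Gamma_{ik}=-2m_{ik}-3\kappa_{ik}\chi m_b+\fO(\delta^{3/2}),\qquad\Gamma_b=-(2+\kappa\chi)m_b+\fO(\delta^{3/2}).
\end{gather*}
Take $w_{ik}=1$ and $w_b$ sufficiently large. Young's inequality gives
\[
\sum_sw_sm_s\Gamma_s\le-\norm m^2+\fO(\delta^{5/2}).
\]

We now fix the parameters in order. First choose $\delta$ small. Then choose $\vartheta$ small and $X$ large, so that the errors added to $\Gamma_s$ in \eqref{eq m} and to $\Xi$ in \eqref{eq h} are at most $\delta^2$, and so that $\epsilon\le\delta^2$. Finally set
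\[
d(s)=\eta\,w_s\big/\big(k_sX^{3-3\kappa_s/2}\big)
\]
and let $\eta$ be small.

Start in $\Omega$, and run \eqref{eq flow} for the time that one revolution takes when $\eta=0$. These times are bounded on $\Omega$. By Gronwall's inequality, the solution stays in $\fB$, and
\begin{align*}
h-\chi m_b&\quad\text{changes by}\quad\epsilon\big(\Xi+\fO(\delta^2)\big)+\fO(\eta),\\
m^\top\tilde K^{-1}m&\quad\text{changes by at most}\quad2\eta\big(-\norm m^2+\fO(\delta^{5/2})\big)+\fO(\eta^2).
\end{align*}
If either quantity exceeds half of its bound in absolute value, it moves strictly toward zero. Otherwise its change is too small to reach the bound. The solution therefore ends in the interior of $\Omega$, and $(\Omega,\fB)$ is a trap.

\paragraph{Step 6: The gap.} On $\fB$, the states $j'j$, $j''j$ and $j''j'$ are \on{} with probability $\fO(\epsilon)$, by \eqref{eq odds}. The \off{} actions of the first two lead to each other, so their values are $\fO(\epsilon)$. The value of the third is at most $\frac12+\fO(\epsilon)$. With $p_0$ uniform on the core, the suboptimality is thus at least $\frac5{12}-\fO(\epsilon)>\frac13$. Proposition~\ref{prop embed} with $k=1$ completes the proof.\qed

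\section{Proofs of Section~\ref{sec slow}}\label{app slow}

\subsection{Proof of Lemma~\ref{lem dom}}

Fix a state. Write $A=A_{\theta,w}(s,\cdot)$, $\pi=\pi_\theta(\cdot|s)$ and $h=\pi\odot A+\lambda(\fU-\pi)$. Then
\[
\nabla_\theta f=\E_s\sum_ah_a\nabla z_\theta(s,a).
\]
Let $n^2=\sum_a\pi_a(A_a^+)^2$. Since $\ip\pi A=0$, we have $\sum_a\pi_a|A_a|=2\ip\pi{A^+}\le2n$. Hence
\[
\norm h_1\le2n+2\lambda,\qquad\ip{A^+}h\ge n^2-\lambda n+\frac\lambda{|\fA|}\max_aA_a .
\]
Let $v$ be the minimizer in Assumption~\ref{as approx}, and let $e=\max_a|\ip v{\nabla z_\theta(s,a)}-A_a^+|$. Minimizing over $n$ in the second step below, we get
\begin{align*}
\sum_ah_a\ip v{\nabla z_\theta(s,a)}&\ge\frac\lambda{|\fA|}\max_aA_a+n^2-(\lambda+2e)n-2\lambda e\\
&\ge\frac\lambda{|\fA|}\max_aA_a-\frac{\lambda^2}4-3\lambda e-e^2 .
\end{align*}
Now average over $s\sim d_\mu$. The left side is at most $B\norm{\nabla_\theta f}$. Since $\E e^2\le\lambda^2$, the three subtracted terms total at most $5\lambda^2$.\qed

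\subsection{Proof of Theorem~\ref{thm target}}

We repeatedly use the following consequence of mixing. Let $\Gamma(\chi,y)$ be bounded and Lipschitz in $\chi$, with stationary mean zero in $y$. Let $\chi_t$ be adapted, with increments $\fO(\iota)$ for some $\iota\ge1/T$. There is $m\asymp\log T$ after which the chain is within $1/T$ of stationarity. Replacing $\chi_t$ by $\chi_{t-m}$ and conditioning on time $t-m$ gives
\begin{equation}\label{eq mix}
|\E\,\Gamma(\chi_t,Y_t)|\lesssim\iota\log T,\qquad Y_t=(S_t,A_t,S_{t+1}),
\end{equation}
whenever $\chi$ has been defined for at least $m$ steps.

\paragraph{The actor.} Let $f_t=f(\cdot,\bar w_t)$ and $N_t=\E\norm{\nabla f_t(\theta_t)}^2$. The functions $f_t$ are uniformly smooth and at most $B$. Also $f_0(\theta_0)\ge-C$ and $|f_{t+1}-f_t|\lesssim\eta$. The actor's update direction is bounded and Lipschitz in $(\theta,\bar w)$, and its stationary mean is $\nabla f_t$. For $t\ge m$, smoothness and \eqref{eq mix} give
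\[
\E f_{t+1}(\theta_{t+1})\ge\E f_t(\theta_t)+\beta N_t-C(\beta^2\log T+\eta).
\]
The first $m$ steps contribute $\fO(\beta m)$. Summing over $t$ yields
\begin{equation}\label{eq grad}
\frac1T\sum_{t<T}N_t\lesssim\frac{\log T}{\sqrt T}.
\end{equation}
Let $\mathsf g_t(s)=\max_aA_{\theta_t,\bar w_t}(s,a)\ge0$. By Lemma~\ref{lem dom} and Jensen's inequality,
\begin{equation}\label{eq greedy}
\bar{\mathsf g}\doteq\frac1T\sum_{t<T}\E\ip{d_\mu}{\mathsf g_t}\le5|\fA|\varepsilon_a+CT^{-1/8}\sqrt{\log T}.
\end{equation}

\paragraph{The critic.} Let $y_t=\fT^{\pi_{\theta_t}}q_{\bar w_t}$. Divide time into blocks of length $n=\lceil\sqrt T\rceil$, the last possibly shorter. Let $t'$ be the start of the block containing $t$.

We first show that $y_t$ moves little within a block. There $\norm{\theta_t-\theta_{t'}}$ is bounded. By \eqref{eq mix}, the quantity $D_t=\E\norm{\theta_t-\theta_{t'}}^2$ satisfies
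\[
D_{t+1}\le(1+\beta)D_t+\beta N_t+C\beta^2\log T.
\]
For the first $m$ steps of the block, this follows directly from $\norm{\theta_t-\theta_{t'}}\lesssim\beta m$. Since $n\beta\le2$, we get $D_t\lesssim\beta\sum_kN_k+\beta\log T$, where the sum runs over the block. Also $\norm{\bar w_t-\bar w_{t'}}\lesssim n\eta$. Together with \eqref{eq grad}, this gives
\begin{equation}\label{eq drift}
\frac1T\sum_{t<T}\E\norm{y_t-y_{t'}}_\infty^2\lesssim\frac{\log T}{\sqrt T}.
\end{equation}

In each block, choose $w^\circ\in\fW$ with $\norm{q_{w^\circ}-y_{t'}}_\mu\le\varepsilon_c$. The projection is nonexpansive, so
\[
\norm{w_{t+1}-w^\circ}^2\le\norm{w_t-w^\circ}^2+2\alpha\delta_t\,(q_{w_t}-q_{w^\circ})(S_t,A_t)+C\alpha^2 .
\]
The stationary mean of the middle term is
\[
2\alpha\ip{y_t-q_{w_t}}{q_{w_t}-q_{w^\circ}}_\mu\le\alpha\norm{y_t-q_{w^\circ}}_\mu^2-\alpha\norm{y_t-q_{w_t}}^2_\mu .
\]
Apply \eqref{eq mix} with $\iota=\alpha$, and sum within and over the blocks:
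\[
\frac1T\sum_{t<T}\E\norm{y_t-q_{w_t}}_\mu^2\le\frac1T\sum_{t<T}\E\norm{y_t-q_{w^\circ}}_\mu^2+C\Big(\frac1{\alpha n}+\alpha\log T+\frac{\log T}n\Big).
\]
By \eqref{eq drift} and Minkowski's inequality,
\begin{equation}\label{eq critic}
\bar{\mathsf e}\doteq\frac1T\sum_{t<T}\E\norm{y_t-q_{w_t}}_\mu\le\varepsilon_c+CT^{-1/8}\sqrt{\log T}.
\end{equation}

\paragraph{The target network.} Define the seminorm $\norm q_\fD=\sup_{\nu\in\fD}\E_\nu|q|$. The set $\fD$ is closed under one transition followed by any policy. Hence the optimality operator $\fT^*$ is a $\gamma$-contraction for this seminorm. We have
\[
y_t=\fT^*q_{\bar w_t}-\gamma P\mathsf g_t,\qquad q_{\bar w_{t+1}}=(1-\eta)q_{\bar w_t}+\eta q_{w_t},
\]
where $P$ takes the expectation over the next state. By Assumption~\ref{as cover}, $u_t=\norm{q_{\bar w_t}-q_{\pi_*}}_\fD$ therefore satisfies
\[
u_{t+1}\le\big(1-\eta(1-\gamma)\big)u_t+\eta C_\mu\big(\norm{y_t-q_{w_t}}_\mu+\gamma\ip{d_\mu}{\mathsf g_t}\big).
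\]
For $t\ge T/2$, we have $(1-\eta(1-\gamma))^t\le T^{-1/2}$. Unrolling the recursion and averaging gives
\[
\E u_k\le\frac{u_0}{\sqrt T}+\frac{2C_\mu}{1-\gamma}(\bar{\mathsf e}+\gamma\bar{\mathsf g}).
\]

Finally, in every state,
\[
v_{\pi_*}(s)-\sum_a\pi_{\theta_t}(a|s)q_{\pi_*}(s,a)\le2\max_a|q_{\bar w_t}-q_{\pi_*}|(s,a)+\mathsf g_t(s).
\]
The expected discounted sum of the left side along trajectories of $\pi_{\theta_t}$ equals $J(\pi_*)-J(\pi_{\theta_t})$. Hence
\[
J(\pi_*)-\E J(\pi_{\theta_k})\le\frac{2\E u_k+2C_\mu\bar{\mathsf g}}{1-\gamma}\le\frac{4C_\mu}{(1-\gamma)^2}(\bar{\mathsf e}+\bar{\mathsf g})+\frac C{\sqrt T}.
\]
Substituting \eqref{eq greedy} and \eqref{eq critic} completes the proof.\qed

\end{document}
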